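# Inverting Arbitrary Image Deformations via Flood Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider transformation inversion when the unknown transformation is an arbitrary homeomorphism. One image is observed after a continuous deformation about which nothing else is known, and no reference image is available. Earlier methods assume a Lie group or a smooth deformation. We prove that neither assumption is needed for color images with rough texture. If the image is Lipschitz content plus a fractional Brownian field with at least two channels, of any Hurst index, then almost surely every homeomorphism can be inverted exactly, up to the eight symmetries of the frame. Under adversarial noise the error is a power of the noise level, uniformly over all deformations. With one channel, such stable inversion is impossible for every continuous image. Our method, *Flood-fill Alignment by Trilateration* (FLAT), rests on a new scaling law: the number of flood fills needed to travel between two points is asymptotically proportional to their undeformed distance. Consequently, any pretrained model can be made equivariant to all homeomorphisms on such data. With enough channels, even the unordered set of colors determines the image.

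## 1 Introduction

Printed sheets get crumpled, tissue stretches, and air distorts what is seen through it. No finite list of parameters describes these transformations. Kim et al. (2026) ask whether an unknown transformation of a single datum can be undone from knowledge of the data distribution. They develop a posterior sampler for Lie groups and suggest image registration as a further application. We take up their question for the largest class of invertible continuous deformations: can an *arbitrary homeomorphism* be inverted from one image?

There are reasons to expect a negative answer. The homeomorphism group has no Haar measure from which to build a posterior. Its elements need not be differentiable, so there is no local linear distortion to estimate. Full deformation invariance is also usually regarded as destructive, since a deformation can turn one digit into another (Bruna & Mallat, 2013).

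We show that the answer is positive for color images with rough texture. A flood fill selects the points that can be reached from a seed without the color changing by a given tolerance. Deformations carry fills to fills, so the least number of successive fills leading from one point to another is an exact invariant. We prove that this count, suitably rescaled, converges to the Euclidean distance in the undeformed image. Distances to three corners then give the original coordinates of every point.

The main application is test-time equivariance. Since the deformation can be removed exactly, a pretrained network can be evaluated on the undeformed image, whatever the deformation was.

The **main contributions** are the following.

1. We give an explicit algorithm that inverts every homeomorphism of a rough color image, exactly without noise and at a polynomial rate under adversarial noise (Thm. 3.1, Cor. 3.3).
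2. We show that two channels are necessary as well as sufficient, and that the exponent of our rate tends to the optimal one as the Hurst index tends to zero (Prop. 3.2).
3. We extend exact identification to unknown lighting, color maps and cropping (Thm. 5.1) and, given enough channels, to arbitrary permutations of the points (Cor. 5.2).

## 2 Background and Related Work

### 2.1 Canonicalization and deformation invariance

Canonicalization makes a predictor equivariant by first moving its input to a reference pose (Kaba et al., 2023). Training-free versions optimize or sample an energy over a Lie group (Shumaylov et al., 2025; Kim et al., 2026; Lindner et al., 2026). For general deformations the usual goal is stability under small warps (Bruna & Mallat, 2013). Sundaramoorthi et al. (2009) show why one might not ask for more: modulo deformations and contrast changes, a generic smooth grayscale image reduces to a finite labeled tree. In our setting, the quotient by deformations loses only the orientation of the frame.

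### 2.2 Estimating deformations of random fields

Sampson & Guttorp (1992) estimate a deformation of an isotropic field from repeated observations. Guyon & Perrin (2000) and Clerc & Mallat (2003) use a single realization. The closest result is that of Anderes & Chatterjee (2009), who consistently estimate a smooth invertible deformation of a scalar isotropic Gaussian field, up to a rigid motion. These single-image methods measure the derivative of the deformation through local quadratic statistics. To our knowledge, no earlier planar result covers all homeomorphisms, or is uniform over diffeomorphisms without derivative bounds. We need a second channel, and Prop. 3.2 shows that such uniformity is impossible without it.

### 2.3 Geometry from counting

On the line, counting small oscillations recovers the clock of a Brownian path (Chacon et al., 1981). Das et al. (2023) treat fractional Brownian motion. Our distance is a planar version of this idea, with the added difficulty that the path is chosen after seeing the field.

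Recovering coordinates from graph distances is the principle of Isomap (Tenenbaum et al., 2000). Our concentration step adapts standard first-passage percolation arguments (Kesten, 1993; Talagrand, 1995) and uses rotation invariance as in Howard & Newman (1997). Aru et al. (2022) prove that exit sets of the planar lattice free field degenerate once the field has two components. Prop. 4.2 is a statement of the same kind for fractional fields, with a different proof.

## 3 Transformation Inversion over All Homeomorphisms

### 3.1 Preliminaries

**Deformations.** Let $Q=[0,1]^2$ and let $\Sigma$ be its group of eight symmetries. We write $U(a,r)$ for the open disc of radius $r$ around $a$. An image is a function $\mathbf x:Q\to\mathbb R^m$, and colors are compared in a fixed norm $\|\cdot\|$. A *deformation* is a homeomorphism $g:Q\to\Omega$ onto any topological space. It acts by $g\cdot\mathbf x=\mathbf x\circ g^{-1}$. For example, $\Omega$ may be a quadrilateral or a crumpled sheet.

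**Data distribution.** Fix $H\in(0,1)$. Let $\mathbf B=(B_1,\dots,B_m)$ consist of independent fractional Brownian fields. These are continuous centered Gaussian fields with $B_i(0)=0$ and

$$\mathbb E\,(B_i(a)-B_i(b))^2=|a-b|^{2H}.$$

They are a classical model of natural texture (Pentland, 1984). We consider images

$$\mathbf x=\mathbf u+\mathbf B,$$

where the content $\mathbf u$ is Lipschitz, unknown, and may depend on $\mathbf B$. Since the norm is arbitrary, this covers texture of any positive amplitude and any invertible mixing of the channels. Constants $c,C$ may depend on $H$, $m$, the norm, and the exponents and Lipschitz bound in the statement at hand.

### 3.2 Problem statement

An *$\varepsilon$-observation* of $\mathbf x$ under $g$ is any function $\tilde{\mathbf x}:\Omega\to\mathbb R^m$ with $\sup_\Omega\|\tilde{\mathbf x}-g\cdot\mathbf x\|\le\varepsilon$. It need not be continuous, so $\varepsilon$ can account for pixelation and quantization.

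An algorithm $\mathcal A$ receives $(\Omega,\tilde{\mathbf x})$ and returns an estimate $\mathcal A[\tilde{\mathbf x}]:\Omega\to Q$ of $g^{-1}$. Its error on $\mathbf x$ is

$$\operatorname{err}_\varepsilon(\mathcal A,\mathbf x)=\sup_{g,\tilde{\mathbf x}}\ \min_{\sigma\in\Sigma}\ \sup_{a\in Q}\big|\mathcal A[\tilde{\mathbf x}](g(a))-\sigma(a)\big|.$$

The outer supremum runs over all deformations and all $\varepsilon$-observations, chosen with knowledge of $\mathbf x$. The minimum over $\Sigma$ is unavoidable because the increments of $\mathbf B$ are invariant in law under $\Sigma$. The algorithm $\mathrm{FLAT}_\lambda$ of §4.3 has a single parameter, a color tolerance $\lambda$.

**Theorem 3.1 (Inversion of arbitrary deformations).** *Let $m\ge2$, $H\in(0,1)$ and*

$$0<\alpha<\alpha_H:=\frac{1-H}{H(4-3H)}.$$

*For all $L,p>0$ there is $C$ such that, for all $\lambda\in(0,1)$ and $\varepsilon\ge0$, with probability at least $1-C\lambda^p$,*

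$$\operatorname{err}_\varepsilon(\mathrm{FLAT}_\lambda,\mathbf u+\mathbf B)\le C\Big(\lambda^\alpha+\frac\varepsilon\lambda\Big)\qquad\text{for every $L$-Lipschitz }\mathbf u.$$

The proof, in §B.5, combines the scaling law of §4.2 with the stability of trilateration. Taking $\lambda=\varepsilon^{1/(1+\alpha)}$ gives error $O(\varepsilon^\gamma)$ for any

$$\gamma<\gamma_H:=\frac{1-H}{1+3H-3H^2}.$$

Taking $\lambda=\sqrt\varepsilon$ gives a polynomial rate without knowledge of $H$.

**Proposition 3.2 (Limits of inversion).** *Let $\mathcal A$ be any algorithm.*

1. *If $m=1$, then $\operatorname{err}_\varepsilon(\mathcal A,\mathbf x)\ge2/5$ for every continuous $\mathbf x$ and every $\varepsilon>0$.*
2. *For any $m$ and small $\varepsilon>0$, the bound $\operatorname{err}_\varepsilon(\mathcal A,\mathbf B)<c\varepsilon$ cannot hold on an event of probability greater than $2/3$.*

The proof, in §B.6, uses only smooth deformations. For the first part it slides a point along a contour, and for the second it couples two slightly warped textures. Stable inversion is therefore possible exactly when $m\ge2$. Since $\gamma_H\ge1-4H$, our exponent is within $4H$ of the best possible.

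### 3.3 Application to test-time equivariance

Let $f$ be any predictor for images on $Q$. Its outputs may be class scores, on which deformations act trivially, or fields on $Q$, such as segmentation scores. Let $\mathcal C(\tilde{\mathbf x})$ be the set of uniform limit points of the maps $\sigma\circ\mathrm{FLAT}_{1/j}[\tilde{\mathbf x}]$, with $\sigma\in\Sigma$ and $j\to\infty$.

**Corollary 3.3 (Exact inversion and equivariance).** *Let $m\ge2$. Almost surely, simultaneously for all Lipschitz $\mathbf u$ and all deformations $g$,*

$$\mathcal C(g\cdot\mathbf x)=\{\sigma\circ g^{-1}:\sigma\in\Sigma\}.$$

*Hence the predictor $\tilde f(\tilde{\mathbf x})=\frac18\sum_{h\in\mathcal C(\tilde{\mathbf x})}h^{-1}\cdot f(h\cdot\tilde{\mathbf x})$ satisfies*

$$\tilde f(g\cdot\mathbf x)=g\cdot\frac18\sum_{\sigma\in\Sigma}\sigma^{-1}\cdot f(\sigma\cdot\mathbf x).$$

The proof is in §B.5. The right side is the prediction on the clean image, averaged over flips and quarter turns and then transported by $g$. If the four corners are labeled in the observation, one can select $g^{-1}$ itself and obtain $g\cdot f(\mathbf x)$.

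## 4 Flood-Fill Alignment by Trilateration

### 4.1 Challenges in inverting homeomorphisms

A homeomorphism can distort windows, directions and frequencies at every scale, so we use only the colors and the topology of $\Omega$. This creates two difficulties. First, a long curve of almost constant color would act as a shortcut. A dimension count does not exclude such curves: for $mH<2$, level sets of $\mathbf B$ have Hausdorff dimension $2-mH$ (Adler, 1981), which approaches two for small $H$. Second, we need distances up to a factor $1+o(1)$, although the field has long-range correlations and optimal paths adapt to it.

### 4.2 The flood-fill distance

For $\mathbf y:\Omega\to\mathbb R^m$, the *fill* $F^{\mathbf y}_\lambda(a)$ is the set of points reachable from $a$ by a path on which $\|\mathbf y-\mathbf y(a)\|<\lambda$. Define

$$D^{\mathbf y}_\lambda(a,b)=\min\{n:\ a=a_0,\dots,a_n=b,\ \ a_{i+1}\in F_\lambda^{\mathbf y}(a_i)\}.$$

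This count need not be symmetric. It satisfies the triangle inequality, is nonincreasing in $\lambda$, and is exactly invariant:

$$D^{g\cdot\mathbf y}_\lambda(g(a),g(b))=D^{\mathbf y}_\lambda(a,b).\tag{1}$$

For a closed square $S\subseteq Q$, we write $D_{\lambda,S}$ when all paths are confined to $S$. Fills of fields on the plane are taken in $Q$ unless stated otherwise. An event holds *with overwhelming probability* if its failure probability is $O(\lambda^p)$ for every $p$.

**Theorem 4.1 (Scaling law).** *Let $m\ge2$. There is a constant $\kappa\in(0,\infty)$ such that, for every $0<\alpha<\alpha_H$, with overwhelming probability,*

$$\big|\lambda^{1/H}D^{\mathbf B}_{\lambda,S}(a,b)-\kappa|a-b|\big|\le C\lambda^\alpha\qquad\text{for all squares }S\subseteq Q\text{ and }a,b\in S.$$

The proof, in §B.4, uses one proposition for each difficulty in §4.1. The first excludes shortcuts.

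**Proposition 4.2 (All fills are small).** *Let $m\ge2$, $\zeta\in(0,1)$ and $\delta=\lambda^{1/H}$. With overwhelming probability, for all $a\in Q$,*

$$Q\cap U(a,\delta^{1+\zeta})\subseteq F^{\mathbf B}_{\lambda/2}(a)\subseteq F^{\mathbf B}_{3\lambda}(a)\subseteq U(a,\delta^{1-\zeta}).$$

The proof is in §B.2. The first channel leaves few candidate routes, and the second channel is unlikely to be nearly constant on any of them.

The count of routes is deterministic. In a rectangle, fix $k$ vertical segments joining bottom to top. Split each into $N$ equal intervals, numbered upward. The *pattern* of a left-right crossing path is the vector in $\{1,\dots,N\}^k$ that records, for each segment, the interval containing the lowest point of the path on that segment. For a real function $y$ and $\theta>0$, put

$$I_\pi(y)=\{t\in\mathbb R:\ |y-t|\le\theta\text{ along some crossing with pattern }\pi\}.$$

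**Lemma 4.3 (Few patterns carry distinct levels).** *For every function $y$, at most $kN$ of the $N^k$ patterns satisfy $\operatorname{diam}I_\pi(y)>2\theta$.*

The proof, in §B.1, shows that these patterns are totally ordered.

The second proposition turns small fills into accurate distances and does not assume Gaussianity. Call a continuous random field *$\ell$-local* if it is a function of independent variables $(\xi_z)_{z\in\ell\mathbb Z^2}$, and its restriction to each disc $U(a,\ell)$ depends only on those with $|z-a|\le3\ell$.

**Proposition 4.4 (General textures).** *There are absolute constants $c,C>0$ with the following property. Let $0<\rho_-\le\rho_+\le\ell$ and $\Lambda\ge1$. Put $M=\rho_+/\rho_-$, and suppose $\eta:=M^2(\ell\Lambda)^{1/3}\le c$. Let $\mathbf w$ be an $\ell$-local field whose law is invariant under rigid motions. Let $\mathcal R$ be the event that*

$$Q\cap U(a,\rho_-)\subseteq F^{\mathbf w}_\lambda(a)\subseteq U(a,\rho_+)\qquad\text{for all }a\in Q.$$

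*There is a deterministic $K>0$ such that, with probability at least $\mathbb P(\mathcal R)-C\rho_-^{-3}e^{-\Lambda}$,*

$$\big|D^{\mathbf w}_{\lambda,S}(a,b)/K-|a-b|\big|\le C\eta\qquad\text{for all squares }S\subseteq Q\text{ and }a,b\in S.$$

The proof, in §B.3, shows that all journeys of one intermediate length cost nearly the same, and cuts longer journeys into pieces of that length.

### 4.3 Implementation

**Algorithm 1: $\mathrm{FLAT}_\lambda$.** The input is $\tilde{\mathbf x}:\Omega\to\mathbb R^m$. Write $D=D_\lambda^{\tilde{\mathbf x}}$ and break ties arbitrarily. If $D$ is unbounded, return a constant map.

1. Pick any $q\in\Omega$. Let $q_0$ maximize $D(q,\cdot)$, and let $q_2$ maximize $D(q_0,\cdot)$.
2. Let $q_1$ maximize $\min\{D(q_0,\cdot),D(q_2,\cdot)\}$, and let $q_3$ maximize $D(q_1,\cdot)$.
3. Set $d_i=\sqrt2\,D(q_i,\cdot)/D(q_0,q_2)$.
4. Return the map $\tfrac12\big(1+d_0^2-d_1^2,\ 1+d_0^2-d_3^2\big)$, projected onto $Q$.

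For an image with $P$ pixels, this takes $P$ flood fills and five breadth-first searches, or $O(mP^2)$ operations. Pixelation enters the guarantee through $\varepsilon$, so strongly compressed regions must still be resolved by the pixel grid.

## 5 Larger Classes of Transformations

### 5.1 Unknown lighting, color maps and cropping

Call $\Gamma:\mathbb R^2\times\mathbb R^m\to\mathbb R^{m'}$ a *rendering* if it is $C^1$ and its derivative in the second argument is injective everywhere. The image $a\mapsto\Gamma(a,\mathbf B(a))$ allows varying illumination and contrast as well as nonlinear color maps. In general it is neither Gaussian nor stationary.

**Theorem 5.1 (Rigidity).** *Let $m\ge2$. There is a set $\mathcal T$ of realizations of $\mathbf B$, of probability one, with the following property. Let $\mathbf x$ and $\mathbf x'$ be obtained from any two members of $\mathcal T$ by any two renderings. Let $\psi$ be a homeomorphism between connected open subsets of $(0,1)^2$ such that $\mathbf x'\circ\psi=\mathbf x$. Then $\psi$ is conformal or anticonformal. If both renderings have the form $\Gamma(a,\mathbf c)=\mathbf u(a)+\mathbf c$, then $\psi$ is an isometry.*

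The proof, in §B.7, applies Thm. 4.1 on small squares. A conformal automorphism of the square that fixes its corners is the identity. So when the corners are labeled, the observation $g\cdot\mathbf x$ determines both $g$ and $\mathbf x$, even if the rendering is unknown.

### 5.2 Arbitrary permutations

Le Roux et al. (2007) recover pixel positions from many images shuffled by a common permutation. In our model, one image suffices if it has enough channels.

**Corollary 5.2 (The colors determine the image).** *Let $mH>4$ and let the Lipschitz content $\mathbf u$ be independent of $\mathbf B$. Almost surely, the set $\mathbf x(Q)\subset\mathbb R^m$ determines $\mathbf x$ up to $\Sigma$. In particular, every bijection of $Q$ can be inverted up to $\Sigma$ from the shuffled image.*

The proof, in §B.8, runs FLAT on the set of colors itself. For $mH<4$, the field $\mathbf B$ has double points with positive probability (Rosen, 1984), and exchanging two points of equal color cannot be detected.

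## 6 Conclusion

A rough color image determines its own coordinates. Counting flood fills recovers them after any continuous deformation, and two channels are exactly what stable recovery requires. The results are asymptotic. We have not tracked constants or run experiments, and the texture must be resolved at scale about $\lambda^{1/H}$. We leave open the optimal exponent between $\gamma_H$ and $1$, the treatment of edges and of volumetric data, and whether a noiseless grayscale image determines an arbitrary homeomorphism.

## Impact Statement

This work is theoretical. It suggests that warping or shuffling an image should not be assumed to conceal its content.

## References

- Adler, R. J. *The Geometry of Random Fields*. Wiley, 1981.
- Anderes, E. and Chatterjee, S. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2009.
- Aru, J., Garban, C., and Sepúlveda, A. Percolation for 2D classical Heisenberg model and exit sets of vector valued GFF. arXiv preprint, 2022.
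- Bruna, J. and Mallat, S. Invariant scattering convolution networks. *IEEE TPAMI* 35, 2013.
- Chacon, R. V., Le Jan, Y., Perkins, E., and Taylor, S. J. Generalised arc length for Brownian motion and Lévy processes. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
- Clerc, M. and Mallat, S. Estimating deformations of stationary processes. *Ann. Statist.* 31, 2003.
- Das, P., Łochowski, R., Matsuda, T., and Perkowski, N. Level crossings of fractional Brownian motion. arXiv preprint, 2023.
- Gale, D. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly* 86, 1979.
- Guyon, X. and Perrin, O. Identification of space deformation using linear and superficial quadratic variations. *Statist. Probab. Lett.* 47, 2000.
- Howard, C. D. and Newman, C. M. Euclidean models of first-passage percolation. *Probab. Theory Related Fields* 108, 1997.
- Janson, S., Łuczak, T., and Ruciński, A. *Random Graphs*. Wiley, 2000.
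- Kaba, S.-O., Mondal, A. K., Zhang, Y., Bengio, Y., and Ravanbakhsh, S. Equivariance with learned canonicalization functions. *ICML*, 2023.
- Kesten, H. On the speed of convergence in first-passage percolation. *Ann. Appl. Probab.* 3, 1993.
- Kim, J., Kaba, S.-O., Park, J., Hong, S., and Ravanbakhsh, S. Inverting data transformations via diffusion sampling. *ICML*, 2026. arXiv:2602.08267.
- Le Roux, N., Bengio, Y., Lamblin, P., Joliveau, M., and Kégl, B. Learning the 2-D topology of images. *NeurIPS*, 2007.
- Lehto, O. and Virtanen, K. I. *Quasiconformal Mappings in the Plane*. Springer, 1973.
- Lindner, D., Schmidt, J., Siegl, T., Becker, M., and Stober, S. Zero-shot test-time canonicalization using out-of-distribution scoring. arXiv:2606.24178, 2026.
- Pentland, A. P. Fractal-based description of natural scenes. *IEEE TPAMI* 6, 1984.
- Rosen, J. Self-intersections of random fields. *Ann. Probab.* 12, 1984.
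- Sampson, P. D. and Guttorp, P. Nonparametric estimation of nonstationary spatial covariance structure. *JASA* 87, 1992.
- Shumaylov, Z., et al. Lie algebra canonicalization: Equivariant neural operators under arbitrary Lie groups. *ICLR*, 2025.
- Sundaramoorthi, G., Petersen, P., Varadarajan, V. S., and Soatto, S. On the set of images modulo viewpoint and contrast changes. *CVPR*, 2009.
- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- Tenenbaum, J. B., de Silva, V., and Langford, J. C. A global geometric framework for nonlinear dimensionality reduction. *Science* 290, 2000.

## A Background

We work on a complete probability space. Events defined by the existence of paths are analytic, and hence measurable.

**Scale decomposition.** Let $\varphi\ge0$ be smooth, radial, nonzero and supported in the unit disc. Let $\mathbf W$ be an $\mathbb R^m$-valued white noise on $\mathbb R^2\times(0,\infty)$. Define

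$$\mathbf w_s(a)=\int_0^s\!\!\int\varphi\Big(\frac{a-z}t\Big)\,t^{H-3/2}\,\mathbf W(dz,dt),$$

$$\mathbf v_s(a)=\int_s^\infty\!\!\int\Big[\varphi\Big(\frac{a-z}t\Big)-\varphi\Big(\frac{-z}t\Big)\Big]t^{H-3/2}\,\mathbf W(dz,dt).$$

Each channel of $\mathbf w_s+\mathbf v_s$ has increment variance

$$\int_0^\infty t^{2H-1}\big\|\varphi(\cdot+(a-b)/t)-\varphi\big\|_{L^2}^2\,dt=c\,|a-b|^{2H}.$$

After normalizing $\varphi$, we may therefore take $\mathbf B=\mathbf w_s+\mathbf v_s-\mathbf w_s(0)$ for every $s>0$. We use three facts.

**(G1)** Suppose a centered Gaussian field has increment variances at most $\tau^2|a-b|^{2H}$. By Kolmogorov's criterion, for $H'<H$ its $H'$-Hölder seminorm on a fixed square has $p$-th moment at most $C_p\tau^p$. This applies to $\mathbf B$ and $\mathbf w_s$.

**(G2)** The fields $\mathbf w_s$ and $\mathbf v_s$ are independent, and $(\mathbf w_s,\mathbf v_s)(s\,\cdot)$ has the law of $s^H(\mathbf w_1,\mathbf v_1)$. The law of $\mathbf w_s$ is invariant under rigid motions, and its restrictions to sets at mutual distance greater than $2s$ are independent. It is also $s$-local. To see this, let $\xi_z$ be the contribution of the noise over the square of side $s$ centered at $z$, which is a continuous field vanishing outside $U(z,2s)$.

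**(G3)** Derivatives of $\mathbf v_1$ of order $j\ge1$ are stationary, with variance at most $C_j\int_1^\infty t^{2H-1-2j}dt<\infty$. By Sobolev embedding, the Lipschitz constant of $\mathbf v_1$ on a unit square has all moments. Scaling and a union bound give, for $s\le1$ and $T>0$,

$$\mathbb P\big(\operatorname{Lip}(\mathbf v_s;[-3,4]^2)>Ts^{H-1}\big)\le C_p\,s^{-2}T^{-p}.$$

**Talagrand's inequality** (Janson et al., 2000, Thm. 2.29, applied to $-X$). Let $X$ be a function of finitely many independent variables, such that changing one variable changes $X$ by at most $\Delta$. Suppose that in every outcome, the values of some $J$ or fewer variables force $X$ to be at most its value in that outcome. Then, for a median $\mu$,

$$\mathbb P(|X-\mu|\ge t)\le4\exp\big(-t^2/(4J\Delta^2)\big).\tag{2}$$

**Planar topology.** A left-right path and a bottom-top path in a rectangle must meet. If the vertices of a square grid are given two colors, some monochromatic path, with diagonal moves allowed, joins two opposite sides (the Hex theorem; Gale, 1979). In a connected open planar set, any point can be sent to any other by a compactly supported diffeomorphism.

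**Lemma A.1 (Perturbation).** *Let $\mathbf y$ be continuous on a square $S$, let $\mathbf y'$ be any function on $S$, and take fills in $S$. Suppose that $0\le\tau\le1/2$ and*

$$\Big|\|\mathbf y'(b)-\mathbf y'(a)\|-\|\mathbf y(b)-\mathbf y(a)\|\Big|\le\tau\lambda\qquad\text{whenever }b\in F^{\mathbf y}_{3\lambda}(a).$$

*Then $F^{\mathbf y}_{(1-\tau)\lambda}(a)\subseteq F^{\mathbf y'}_\lambda(a)\subseteq F^{\mathbf y}_{(1+\tau)\lambda}(a)$ for all $a$. Hence $D^{\mathbf y}_{(1+\tau)\lambda,S}\le D^{\mathbf y'}_{\lambda,S}\le D^{\mathbf y}_{(1-\tau)\lambda,S}$.*

*Proof.* For the first inclusion, apply the hypothesis at each point of a witnessing path. For the second, follow a path from $a$ on which $\|\mathbf y'-\mathbf y'(a)\|<\lambda$. Suppose that $\|\mathbf y-\mathbf y(a)\|$ reaches $(1+\tau)\lambda$. The first point where it does lies in $F^{\mathbf y}_{3\lambda}(a)$, so $\|\mathbf y'-\mathbf y'(a)\|\ge\lambda$ there, a contradiction. ∎

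## B Proofs

### B.1 Proof of Lemma 4.3

We first show that disjoint crossings $\omega,\omega'$ have coordinatewise comparable patterns. If they do not, the lowest point of $\omega\cup\omega'$ belongs to $\omega$ on one vertical segment and to $\omega'$ on another. Each crossing is then joined to the bottom side by a segment that avoids the other crossing.

Now take the highest point of $\omega\cup\omega'$ on one of the vertical segments, and say it belongs to $\omega$. Then $\omega$ is also joined to the top side by a segment that avoids $\omega'$. This gives a bottom-top path disjoint from $\omega'$, which is impossible.

Suppose that $I_\pi$ and $I_{\pi'}$ both have diameter greater than $2\theta$. Choose $t_1,t_2\in I_\pi$ and $t_1',t_2'\in I_{\pi'}$ with $t_2-t_1>2\theta$ and $t_2'-t_1'>2\theta$. By symmetry we may assume $t_2\le t_2'$. Then $t_2'-t_1>2\theta$, so the crossings that witness $t_1$ and $t_2'$ are disjoint. Thus $\pi$ and $\pi'$ are comparable.

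The patterns in question therefore form a chain. Distinct members of a chain have distinct coordinate sums, so there are at most $kN$ of them. ∎

### B.2 Proof of Proposition 4.2

We begin with a single cell. Put $k=\lceil4/H\rceil$ and $\beta=1/(2k)$.

**Lemma B.1.** *Let $\theta\in(0,1)$. Let $\mathbf h:[-2,2]^2\to\mathbb R^m$ be deterministic and $\theta^{-\beta}$-Lipschitz, and put $\mathbf y=\mathbf w_1+\mathbf h$. The probability that $|y_1|,|y_2|\le\theta$ along some path from $[-1,1]^2$ to $\partial[-2,2]^2$ is at most $C\theta^\beta$.*

*Proof.* Such a path contains a left-right crossing of $[1,2]\times[-2,2]$, up to one of four rotations. It suffices to treat this rectangle. Use the vertical segments at abscissae $1+j/k$ for $1\le j\le k$, and take $N=\lceil\theta^{-1/k}\rceil$.

*First channel.* Let $Z=W_1(U(0,4)\times[\frac12,1])$. For $a\in[-2,2]^2$,

$$\operatorname{Cov}(y_1(a),Z)=\int\varphi\cdot\int_{1/2}^1t^{H+1/2}\,dt.$$

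This is positive and does not depend on $a$. Hence $y_1=Y+y_1^\circ$ on the square, where $Y$ is a fixed nonzero multiple of $Z$ and the field $y_1^\circ$ is independent of $Y$.

We have $I_\pi(y_1)=Y+I_\pi(y_1^\circ)$. Condition on $y_1^\circ$. If $I_\pi(y_1^\circ)$ has diameter at most $2\theta$, then $0\in I_\pi(y_1)$ with probability at most $C\theta$. By Lem. 4.3, at most $kN$ patterns remain. Therefore

$$\sum_\pi\mathbb P\big(0\in I_\pi(y_1)\big)\le kN+C\theta N^k\le CN.\tag{3}$$

*Second channel.* By (G1), outside an event of probability $C/N$, the $\frac{3H}4$-Hölder seminorm of $\mathbf w_1$ on the square is at most $N^{H/4}$. Also $\theta^{-\beta}\le N^{1/2}$. Outside that event, $y_2$ thus varies by at most $CN^{-H/2}$ on each interval of length $4/N$.

If $|y_2|\le\theta$ along a crossing with pattern $\pi$, it follows that $|y_2|\le CN^{-H/2}$ at the midpoints of the $k$ intervals listed in $\pi$. Call the latter event $E_\pi$. These midpoints are deterministic and at least $1/k$ apart. The values of $\mathbf w_{1/(3k)}$ at them are independent Gaussians of fixed positive variance. Conditioning on the remaining scales gives

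$$\mathbb P(E_\pi)\le CN^{-kH/2}\le CN^{-2}.$$

The two channels are independent. By (3), the probability of a crossing is at most

$$\frac CN+\sum_\pi\mathbb P\big(0\in I_\pi(y_1)\big)\,\mathbb P(E_\pi)\le\frac{C'}N\le C'\theta^\beta.\qquad∎$$

We now prove the proposition. For the first inclusion, choose $H'<H$ with $H'(1+\zeta)>H$, and apply (G1) and Markov's inequality. The middle inclusion is immediate.

For the last inclusion, put $s=\delta^{1-\zeta/2}$ and $\mathbf y=\mathbf w_s+\mathbf v_s$. This field has the same increments as $\mathbf B$. Suppose that a path from $a$ reaches distance $\delta^{1-\zeta}$ while $\|\mathbf y-\mathbf y(a)\|<3\lambda$. Then there is $(c_1,c_2)\in\lambda\mathbb Z^2$ such that

$$|y_i-c_i|\le C_0\lambda\quad\text{on the path},\qquad i=1,2,\tag{4}$$

where $C_0$ depends only on the norm. Set $\theta=C_0\lambda/s^H=C_0\lambda^{\zeta/2}$. By (G1) and (G3), with overwhelming probability,

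$$\sup_Q\|\mathbf y\|\le1/\lambda,\qquad\operatorname{Lip}(\mathbf v_s;[-3,4]^2)\le\theta^{-\beta}s^{H-1}.$$

The first bound restricts $(c_1,c_2)$ to a deterministic set of size $C\lambda^{-4}$.

Fix an integer $n$. For small $\lambda$, the path contains points at distances $10s,20s,\dots,10ns$ from $a$. Let $z_1,\dots,z_n\in s\mathbb Z^2$ be nearest lattice points. There are at most $C_ns^{-2}$ possible tuples. The squares $z_j+s[-2,2]^2$ are at mutual distance at least $(10-5\sqrt2)s>2s$. In each of them, part of the path joins $z_j+s[-1,1]^2$ to the boundary and satisfies (4).

Fix $(c_1,c_2)$ and the tuple, and condition on a realization of $\mathbf v_s$ that obeys the Lipschitz bound. By (G2), these $n$ crossing events are independent. By scaling and Lem. B.1, each has probability at most $C\theta^\beta$. A union bound gives

$$C_n\,\lambda^{-4}s^{-2}\lambda^{n\beta\zeta/2}.$$

For any $p$, this is $O(\lambda^p)$ once $n$ is large enough. ∎

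### B.3 Proof of Proposition 4.4

**A truncated distance.** On the whole plane, allow two kinds of step from $a$ to $b$:

- a *short step*, whenever $|a-b|<\rho_-$;
- a step along a path inside $U(a,\rho_+)$ on which $\|\mathbf w-\mathbf w(a)\|<\lambda$.

Let $D^*(a,b)$ be the least number of steps. It satisfies the triangle inequality, and for every realization

$$|a-b|/\rho_+\le D^*(a,b)\le|a-b|/\rho_-+1.\tag{5}$$

Put $r=(\ell\Lambda)^{1/3}$, so that $\rho_+\le\ell\le r^3$ and $\eta=M^2r$. By invariance, $D^*(a,b)$ has the same law for all pairs with $|a-b|=r$. Let $\mu$ be a median of this law and set $K=\mu/r$. By (5), $K\ge1/\rho_+$.

**Concentration at distance $r$.** Let $|a-b|=r$. An optimal chain has at most $2r/\rho_-$ steps. The polygon through its nodes therefore has length at most $2Mr$, and all its paths lie in $U(a,2Mr)$. In particular, $D^*(a,b)$ depends on finitely many $\xi_z$.

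The chain remains valid if we fix those $\xi_z$ with $z$ within $3\ell$ of a node. There are at most $J=CMr/\ell$ of them.

Changing one $\xi_z$ affects only steps that start within $3\ell$ of $z$. Replace everything from the start of the first such step to the end of the last one by short steps. This adds at most $\Delta=8\ell/\rho_-$ steps. By (2), with probability at least $1-4e^{-\Lambda}$,

$$|D^*(a,b)-\mu|\le2\Delta\sqrt{J\Lambda}\le CM^{3/2}\sqrt{\ell\Lambda/r}\;\mu\le C\eta\mu.$$

Apply this to the pairs $(a,a+re)$, where $a\in Q\cap\rho_-\mathbb Z^2$ and $e$ ranges over a $\rho_-$-net of the unit circle. There are at most $C\rho_-^{-3}$ such pairs. By (5), moving the endpoints by at most $4\rho_+$ changes $D^*$ by at most $CM\le C\eta\mu$. So with probability at least $1-C\rho_-^{-3}e^{-\Lambda}$,

$$|D^*(a,b)-\mu|\le C\eta\mu\qquad\text{whenever }a\in Q\text{ and }r\le|a-b|\le r+\rho_+.\tag{6}$$

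Assume from now on that (6) and $\mathcal R$ hold.

**Lower bound.** Every chain of fills in $S$ is a chain for $D^*$. Mark its first node, and then repeatedly mark the first later node at distance at least $r$ from the last marked one. Each completed piece has displacement between $r$ and $r+\rho_+$, and the remainder has displacement less than $r$. By (6),

$$D^{\mathbf w}_{\lambda,S}(a,b)\ge(1-C\eta)\,\mu\,\frac{|a-b|-r}{r+\rho_+}\ge K\big(|a-b|-C'\eta\big).$$

**Upper bound.** On $\mathcal R$, short steps between points of $S$ are fill steps in $S$. Since $1/\rho_-\le MK$, a segment in $S$ of length at most $6Mr$ costs at most $CK\eta$.

Let $S'$ be the set of points of $S$ at distance at least $2Mr$ from $\partial S$. If $S'$ is empty, then $S$ has diameter at most $6Mr$ and we are done. Otherwise, join $a$ and $b$ by short steps to their projections $a',b'$ on $S'$. These satisfy $|a'-b'|\le|a-b|$.

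Cut the segment $[a',b']$ into pieces of length $r$ and one shorter remainder. The optimal $D^*$-chain of each full piece stays in $S$, so it is a chain of fills in $S$. By (6),

$$D^{\mathbf w}_{\lambda,S}(a,b)\le(1+C\eta)\,\mu\,\frac{|a-b|}r+CK\eta\le K\big(|a-b|+C'\eta\big).\qquad∎$$

### B.4 Proof of Theorem 4.1

We may assume that $\lambda$ is small. Put $\delta=\lambda^{1/H}$ and $\zeta=H(\alpha_H-\alpha)/5$, and choose

$$\rho_\pm=\delta^{1\mp\zeta},\qquad\ell=\lambda^{3\alpha_H},\qquad\Lambda=\delta^{-\zeta},\qquad\tau=\lambda^\alpha.$$

We have $\delta/\ell=\delta^{1/(4-3H)}$ and $\zeta\le1/20$. It follows that $\rho_+\le\ell$ and $(\delta/\ell)^{1-H}=\lambda^{\alpha_H}$. The parameter $\eta$ of Prop. 4.4 is at most $\lambda^{\alpha_H}\delta^{-5\zeta}=\tau$.

**Removing the large scales.** By (G3), with overwhelming probability, the increments of $\mathbf v_\ell$ over distances at most $\rho_+$ in $Q$ are bounded by

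$$\ell^{H-1}\delta^{-\zeta}\rho_+=\lambda^{1+\alpha_H}\delta^{-2\zeta}\le\tau\lambda.\tag{7}$$

Together with Prop. 4.2, this verifies the hypothesis of Lem. A.1 for $\mathbf y=\mathbf B$ and $\mathbf y'=\mathbf w_\ell$ on every square in $Q$. The inclusions in that lemma show that $\mathbf w_\ell$ satisfies $\mathcal R$. Prop. 4.4 then gives a deterministic $K(\lambda)$ such that, with overwhelming probability, for all $S,a,b$,

$$\begin{aligned}D^{\mathbf B}_{(1+\tau)\lambda,S}(a,b)&\le K(\lambda)\big(|a-b|+C\tau\big),\\ D^{\mathbf B}_{(1-\tau)\lambda,S}(a,b)&\ge K(\lambda)\big(|a-b|-C\tau\big).\end{aligned}\tag{8}$$

**Identifying the constant.** Let $e_1=(1,0)$, and let $\Phi(\nu)$ be the smallest median of $\nu^{1/H}D^{\mathbf B}_{\nu,Q}(0,e_1)$. By self-similarity, $D^{\mathbf B}_{\nu,Q}(0,e_1)$ has the law of $D^{\mathbf B}_{t^H\nu,\,tQ}(0,te_1)$.

For $\nu\in[2\lambda,4\lambda]$, take $t=((1\pm\tau)\lambda/\nu)^{1/H}$. Both values lie in $[8^{-1/H},1]$. The two bounds in (8) give

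$$\Phi(\nu)=\lambda^{1/H}K(\lambda)\big(1+O(\lambda^\alpha)\big)\qquad\text{uniformly for }\nu\in[2\lambda,4\lambda].$$

So $\log\Phi$ varies by $O(\lambda^\alpha)$ on $[2\lambda,4\lambda]$. These variations are summable over dyadic intervals. Hence $\Phi(\nu)=\kappa(1+O(\nu^\alpha))$ for some $\kappa\in(0,\infty)$, which does not depend on $\alpha$. It follows that

$$K(\lambda)=\kappa\lambda^{-1/H}\big(1+O(\lambda^\alpha)\big).$$

Finally, given a small tolerance $\nu$, choose $\lambda_\pm=\nu(1+O(\nu^\alpha))$ with $(1\pm\lambda_\pm^\alpha)\lambda_\pm=\nu$. The first bound in (8) at $\lambda_+$ and the second at $\lambda_-$ prove the theorem at tolerance $\nu$. ∎

### B.5 Proofs of Theorem 3.1 and Corollary 3.3

Put $\eta=\lambda^\alpha+\varepsilon/\lambda$. The error never exceeds $\sqrt2$, so we may assume that $\eta$ is small. By (1), a run of the algorithm on $\tilde{\mathbf x}$ corresponds under $g$ to a run on $\mathbf y=\tilde{\mathbf x}\circ g$. This function satisfies $\sup_Q\|\mathbf y-\mathbf u-\mathbf B\|\le\varepsilon$. We work with it from now on.

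**Distances.** Take $\zeta$ as in §B.4. Inequality (7) implies $\rho_+\le\lambda^{1+\alpha}$. On the event of Prop. 4.2, Lem. A.1 therefore applies to $\mathbf B$ and its perturbation $\mathbf y$, with $\tau=L\lambda^\alpha+2\varepsilon/\lambda$. Thm. 4.1 at the tolerances $(1\pm\tau)\lambda$ gives

$$\kappa^{-1}\lambda^{1/H}D^{\mathbf y}_\lambda(a,b)=|a-b|+O(\eta).\tag{9}$$

The events used have overwhelming probability and depend only on $\mathbf B$. So (9) holds simultaneously for all $\mathbf u$, $g$ and $\tilde{\mathbf x}$.

**Corners.** For $b=(b_1,b_2)\in Q$, put $\chi(b)=b_1(1-b_1)+b_2(1-b_2)$. The point $b$ is within $2\chi(b)$ of a corner. If $V$ is a random corner with mean $b$, then

$$\mathbb E|V-a|^2=|b-a|^2+\chi(b).$$

Thus a point whose distance from $a$ is within $O(\eta)$ of the maximum lies within $O(\eta)$ of a corner. By (9), after applying a symmetry, $q_0=(0,0)+O(\eta)$ and $q_2=(1,1)+O(\eta)$.

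By (9) again, $q_1$ is at distance at least $1-O(\eta)$ from both of these corners. Since

$$|q_1|^2+|q_1-(1,1)|^2=2-2\chi(q_1),$$

it lies within $O(\eta)$ of one of the other two corners. After a diagonal reflection if needed, $q_1=(1,0)+O(\eta)$. Then $q_3=(0,1)+O(\eta)$.

**Coordinates.** Each $d_i(a)$ is now within $O(\eta)$ of the distance from $a$ to the corresponding corner. The identity $a_i=\frac12(1+|a|^2-|a-e_i|^2)$ proves Thm. 3.1.

For Cor. 3.3, take $\varepsilon=0$, $p=2$ and $\lambda=1/j$, and apply the Borel–Cantelli lemma for each integer $L$. Almost surely, for all $\mathbf u$ and $g$, the eight maps $\sigma\circ\mathrm{FLAT}_{1/j}[g\cdot\mathbf x]$ converge uniformly, as a set, to the eight maps $\sigma\circ g^{-1}$. For $h=\sigma\circ g^{-1}$ we have $h\cdot(g\cdot\mathbf x)=\sigma\cdot\mathbf x$ and $h^{-1}=g\circ\sigma^{-1}$. This gives the formula for $\tilde f$. ∎

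### B.6 Proof of Proposition 3.2

Let $\psi$ be a homeomorphism of $Q$ that fixes the corners, and suppose that $\sup_Q\|\mathbf x'-\mathbf x\circ\psi\|\le\varepsilon$. We claim that

$$\max\{\operatorname{err}_\varepsilon(\mathcal A,\mathbf x),\operatorname{err}_\varepsilon(\mathcal A,\mathbf x')\}\ge\tfrac12\min\{1,\sup_a|\psi(a)-a|\}.\tag{10}$$

Indeed, $\mathbf x'$ is an $\varepsilon$-observation of $\mathbf x'$ under the identity and of $\mathbf x$ under $\psi^{-1}$. If both errors are at most $e<1/2$, there are $\sigma,\sigma'\in\Sigma$ with $|\sigma(\psi(a))-\sigma'(a)|\le2e$ for all $a$. Evaluating at the corners gives $\sigma=\sigma'$, and (10) follows.

**Part 1.** Put a grid on $[0.1,0.9]^2$ with mesh $h<0.1$. Take $h$ so small that $\mathbf x$ varies by less than $\varepsilon/4$ over distance $2h$. Color each vertex by the parity of $\lfloor4\mathbf x/\varepsilon\rfloor$. The Hex theorem gives a monochromatic path between opposite sides. The integer $\lfloor4\mathbf x/\varepsilon\rfloor$ changes by at most one between neighbors, so it is constant on the vertices of this path.

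The union of the open discs of radius $h$ around these vertices is connected, and $\mathbf x$ varies by less than $\varepsilon$ on it. Let $\psi$ be a diffeomorphism supported in this union that sends the first vertex to the last. Then $\sup|\mathbf x-\mathbf x\circ\psi|\le\varepsilon$, and $\psi$ moves a point by at least $4/5$. Apply (10) with $\mathbf x'=\mathbf x$.

**Part 2.** Let $\psi$ be the time-$\tau$ flow of a fixed nonzero smooth divergence-free vector field with compact support in $(0,1)^2$. It preserves area. For small $\tau$, we have $\sup|\psi(a)-a|\ge c\tau$ and $\sup|D\psi-I|\le C\tau$.

The pullback $\mathbf W'$ of $\mathbf W$ under $\psi$ is again a white noise. Let $\mathbf B'$ be the fractional Brownian field built from it. Since $\psi(0)=0$, the difference $\mathbf G=\mathbf B\circ\psi-\mathbf B'$ is

$$\mathbf G(a)=\iint\big[e_t(a,z)-e_t(0,z)\big]\,t^{H-3/2}\,\mathbf W'(dz,dt),$$

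where

$$e_t(a,z)=\varphi\Big(\frac{\psi(a)-\psi(z)}t\Big)-\varphi\Big(\frac{a-z}t\Big).$$

This kernel vanishes unless $|a-z|\le2t$. Since $|\psi(a)-\psi(z)-(a-z)|\le C\tau|a-z|$, it satisfies $|e_t|\le C\tau$ and $|\nabla_ae_t|\le C\tau/t$. Hence

$$\mathbb E\|\mathbf G(a)-\mathbf G(b)\|^2\le C\tau^2\int_0^\infty\min\Big\{1,\frac{|a-b|^2}{t^2}\Big\}t^{2H-1}dt\le C'\tau^2|a-b|^{2H}.$$

By (G1), $\mathbb E\sup_Q\|\mathbf G\|\le C\tau$. Take $\tau$ to be a small multiple of $\varepsilon$, so that $\sup_Q\|\mathbf G\|\le\varepsilon$ with probability at least $2/3$.

Suppose the error were below $c\varepsilon$ on a set of realizations of probability greater than $2/3$. Then with positive probability, both $\mathbf B$ and $\mathbf B'$ would lie in that set while $\sup_Q\|\mathbf G\|\le\varepsilon$. For small enough $c$ this contradicts (10). ∎

### B.7 Proof of Theorem 5.1

Each injective rational matrix $A$ with $m$ columns defines a norm $\mathbf c\mapsto|A\mathbf c|$. Let $\kappa_A$ be its constant in Thm. 4.1. Let $\mathcal T$ consist of the continuous realizations for which, for every such $A$, as $\lambda\to0$:

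- $\lambda^{1/H}D^{A\mathbf B}_{\lambda,S}(a,b)\to\kappa_A|a-b|$ for all $S,a,b$;
- the $3\lambda$-fills of $A\mathbf B$ have radius $o(\lambda)$, uniformly in the seed.

This set has probability one. To see it, apply Thm. 4.1 and Prop. 4.2 with $\zeta<1-H$, use Borel–Cantelli along $\lambda=1/j$, and extend to all $\lambda$ by monotonicity.

Fix $a_0$ in the domain of $\psi$ and $0<\tau\le1/8$. Choose a rational $A$ close to the derivative of $\Gamma$ in its second argument at $(a_0,\mathbf B(a_0))$. That derivative is injective and $\Gamma$ is $C^1$. So there are a small square $S$ centered at $a_0$ and a constant $L$ such that, for $a,b\in S$,

$$\big|\mathbf x(b)-\mathbf x(a)-A(\mathbf B(b)-\mathbf B(a))\big|\le\tau\big|A(\mathbf B(b)-\mathbf B(a))\big|+L|a-b|.$$

For small $\lambda$ and $b\in F^{A\mathbf B}_{3\lambda}(a)$, the right side is at most $4\tau\lambda$. By Lem. A.1, for every square $S_0\subseteq S$, all limit points of $\lambda^{1/H}D^{\mathbf x}_{\lambda,S_0}(a,b)$ lie between the two numbers $(1\pm4\tau)^{-1/H}\kappa_A|a-b|$. The same holds for $\mathbf x'$ on a square $S'$ centered at $\psi(a_0)$, with a matrix $A'$.

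Choose $S_0$ centered at $a_0$ so small that $\psi(S_0)\subseteq S'$. Since $\psi$ carries chains for $\mathbf x$ in $S_0$ to chains for $\mathbf x'$ in $S'$,

$$D^{\mathbf x'}_{\lambda,S'}(\psi(a),\psi(b))\le D^{\mathbf x}_{\lambda,S_0}(a,b).$$

Let $\lambda\to0$, and repeat the argument for $\psi^{-1}$. For distinct $a,b$ near $a_0$ we obtain

$$(1+C\tau)^{-1}\frac{\kappa_A}{\kappa_{A'}}\le\frac{|\psi(a)-\psi(b)|}{|a-b|}\le(1+C\tau)\frac{\kappa_A}{\kappa_{A'}},$$

where $C$ depends only on $H$.

Thus $\psi$ is locally bi-Lipschitz. Since $\tau$ is arbitrary, its derivative is a similarity wherever it exists. After a reflection if needed, $\psi$ is 1-quasiconformal, and 1-quasiconformal maps are conformal (Lehto & Virtanen, 1973).

For additive renderings we may take $A=A'=I$. The derivative of the conformal map then has modulus one everywhere, so it is constant and $\psi$ is an isometry. ∎

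### B.8 Proof of Corollary 5.2

Condition on $\mathbf u$. We first check by the standard covering argument that $\mathbf x$ is almost surely injective. Choose $H'<H$ with $mH'>4$, and fix $T,r>0$. Suppose that the $H'$-Hölder seminorm of $\mathbf x$ is at most $T$, and that $\mathbf x(a)=\mathbf x(b)$ with $|a-b|\ge2r$.

A grid of small mesh $h$ then contains points $a',b'$ with $|a'-b'|\ge r$ and $\|\mathbf x(a')-\mathbf x(b')\|\le2Th^{H'}$. There are $O(h^{-4})$ pairs of grid points. For each pair at distance at least $r$, the Gaussian difference has a uniformly bounded density. The probability is therefore $O(h^{mH'-4})$, which tends to zero. A countable union over $T$ and $r$ proves injectivity.

Since $Q$ is compact, $g=\mathbf x$ is then a homeomorphism from $Q$ onto $\Omega=\mathbf x(Q)$. The deformed image $g\cdot\mathbf x$ is the inclusion $\Omega\hookrightarrow\mathbb R^m$, which depends only on the set $\Omega$. Cor. 3.3 holds for all deformations simultaneously, so it applies to this one and returns the maps $\sigma\circ\mathbf x^{-1}$. This recovers $\mathbf x$ up to $\Sigma$.

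Finally, for any bijection $\pi$ of $Q$, the shuffled image $\mathbf x\circ\pi^{-1}$ has the same set of colors. Composing it with $\sigma\circ\mathb x^{-1}$ gives $\sigma\circ\pi^{-1}$. ∎
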